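\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Arr}{\mathrm{Arr}}
\newcommand{\Emp}{\mathrm{emp}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Tile}{\mathrm{Tile}}
\newcommand{\Cell}{\mathrm{Cell}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\Halt}{\mathrm{Halt}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\eqDef}{=_{\mathrm{def}}}
\newcommand{\V}[1]{\overrightarrow{#1}}

\begin{document}

\title{A Counting Proof of Decidability for\\
Entailment of Symbolic Heaps with Arrays\\
under the Size Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Kimura and Tatsuta:
entailment between symbolic heaps with arrays and Presburger arithmetic is
decidable when no array size in a succedent contains an existential variable.
The main idea is to count the cells whose contents a symbolic heap can
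inspect. Under this condition, a symbolic heap with $m$ atoms inspects at most
$2^m$ cells of a given heap. So the heap can be replaced by a finite table of
variables, and the semantics can be written directly in Presburger arithmetic.
Sorting, permutations, and recursive unfolding of arrays are not needed.
This paper also shows that the same translation works when each succedent
satisfies either this condition or that of Brotherston et al., and that
entailment with several succedents is undecidable when no condition is imposed.
\end{abstract}

\section{Introduction}

Separation logic~\cite{Reynolds02} is used to prove memory safety of pointer
programs. A verifier based on it has to decide implications between
assertions, and for programs with buffers these assertions speak about arrays.

The usual assertions are {\em symbolic heaps} $\exists\V y(\Pi\land\Sigma)$.
Here $\Pi$ is a formula of Presburger arithmetic, and $\Sigma$ divides the
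heap into single cells $t\mapsto u$ with a specified content and arrays
$\Arr(t,u)$ with arbitrary contents. An {\em entailment}
$\phi\vdash\phi_1,\ldots,\phi_k$ asserts that each model of the antecedent
$\phi$ satisfies one of the succedents $\phi_i$.

Berdine et al.~\cite{Berdine04} decided entailment for symbolic heaps with
list segments. Brotherston et al.~\cite{BGK17} treated arrays, assuming that
no existential variable of the succedent occurs in the content $u$ of a cell
$t\mapsto u$. Kimura and Tatsuta~\cite{KT17} allowed such occurrences, and
assumed instead the {\em size condition}: array sizes in the succedents
contain no existential variables. Their class includes, for example,
\[
\Arr(x,x)\vdash x\mapsto 0,\ \exists y(y>0\land x\mapsto y).
\]
Su et al.~\cite{SWS24} added a heap-list predicate, for quantifier-free
succedents.

The only earlier proof that we know for the size condition is the one in
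\cite{KT17} and its journal version~\cite{KT21}. It first reduces an entailment
to ``sorted'' entailments by enumerating the permutations of both sides. A
recursive translation $P$ with ten clauses then consumes these from left to
right, splitting arrays by cases on their lengths. In \cite{KT17}, the
correctness argument extends the language by terms for heap contents,
introduces a second translation for that language, and uses two inductions on
the unfolding.

The current paper replaces all these steps by one observation. Fix a heap and
the values of the free variables. The address of a cell $t\mapsto u$ in a
succedent may still vary with the existential variables. However,
{\em the number of allocated addresses below it is the sum of the sizes of
some of the atoms}, and these sizes do not vary. Hence a succedent with $m$
atoms can inspect at most $2^m$ addresses, however long the arrays are. It is
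therefore enough to consider heaps that are constant outside a bounded number
of cells. Such a heap is described by finitely many variables, so satisfaction
becomes a Presburger formula.

The tools around this observation are standard. We express disjointness and
coverage of arrays by inequalities as in \cite{BGK17}. Replacing a function by
variables for finitely many of its values goes back to
Ackermann~\cite{Ackermann54}, and Bradley et al.~\cite{BMS06} decide an array
logic by reduction to a finite set of indices. Small-model arguments for other
fragments of separation logic appear in \cite{CYO01,BK18}. Our contribution is
the count that makes these tools apply. The only external result used for the
main theorem and its corollary is that truth of first-order sentences over
$(N,+)$ is decidable~\cite{Presburger29}.

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:procedure} gives
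the translation and states the theorem, and Section~\ref{sec:correct} proves
it. Section~\ref{sec:beyond}, which is not needed for that proof, discusses
weakening and removing the size condition. Section~\ref{sec:concl} contains
closing remarks.

\section{Separation Logic with Arrays}\label{sec:logic}

This section recalls the symbolic-heap system of \cite{KT17} and fixes
notation.

\subsection{Syntax of Symbolic Heaps}

Terms, spatial parts, and symbolic heaps are given by
\begin{align*}
t,u &::= x \mid 0 \mid 1 \mid 2 \mid \cdots \mid t+t,\\
\Sigma &::= \Emp \mid t\mapsto u \mid \Arr(t,u) \mid \Sigma*\Sigma,\\
\phi &::= \exists\V y(\Pi\land\Sigma),
\end{align*}
where the pure part $\Pi$ is any Presburger formula, possibly with quantifiers.

An {\em atom} of $\Sigma$ is an occurrence of $t\mapsto u$ or $\Arr(t,u)$ in
it. We write $\sigma\in\Sigma$ when $\sigma$ is an atom of $\Sigma$. The
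endpoints $(\ell_\sigma,r_\sigma)$ of $\sigma$ are $(t,t)$ for $t\mapsto u$,
and $(t,u)$ for $\Arr(t,u)$.

\subsection{Semantics of Symbolic Heaps}

Let $N=\{0,1,2,\ldots\}$. A {\em store} $s$ maps variables to $N$ and is
extended to terms additively. A {\em heap} $h$ is a finite partial function
from $N\setminus\{0\}$ to $N$. The {\em block} of an atom $\sigma$ under $s$ is
\[
B_s(\sigma)\eqDef\{a\in N\mid s(\ell_\sigma)\le a\le s(r_\sigma)\}.
\]
We say that $\Sigma$ {\em tiles} a set $D$ under $s$ if the blocks of its atoms
are nonempty, are pairwise disjoint, and have union $D$.

As usual, $\Emp$ denotes the empty heap and $*$ denotes disjoint union of
heaps. Written out, the semantics of \cite{KT17} says that
$s,h\models\Pi\land\Sigma$ iff
\begin{enumerate}
\item[(a)] $s\models\Pi$,
\item[(b)] $\Sigma$ tiles $\Dom(h)$ under $s$, and
\item[(c)] $h(s(t))=s(u)$ for every atom $t\mapsto u$ of $\Sigma$.
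\end{enumerate}
Quantifiers range over $N$. For a Presburger formula $F$, the notation
$\models F$ means that every store satisfies $F$.

\subsection{Entailments and Size Condition}

An entailment is {\em valid} if every $(s,h)$ that satisfies its antecedent
satisfies some succedent. The existential prefix of the antecedent can be
dropped after renaming its variables to fresh ones. So from now on we fix an
entailment
\[
E:\qquad \varphi_0\vdash\exists\V{y_1}\varphi_1,\ldots,\exists\V{y_k}\varphi_k,
\qquad\text{where $\varphi_i$ is $\Pi_i\land\Sigma_i$}.
\]
We rename bound variables so that the sequences $\V{y_i}$ are disjoint and no
variable of $\V{y_i}$ occurs in $\varphi_j$ for $j\ne i$. Let $\V y$ be their
concatenation.

A {\em variant} of a store $s$ is a store that agrees with $s$ outside $\V y$.
We call $(s,h)$ a {\em counter-model} of $E$ if $s,h\models\varphi_0$ and
$s',h\not\models\varphi_i$ for all variants $s'$ of $s$ and all $1\le i\le k$.
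Thus $E$ is valid iff it has no counter-model.

The $i$-th succedent satisfies the {\em size condition} if each of its array
atoms is $\Arr(t,t+u)$ for some term $u$ without variables of $\V{y_i}$.
We say that $E$ satisfies it if all succedents do. We will use only the
following consequence: for every atom $\sigma$ of $\Sigma_0,\ldots,\Sigma_k$,
\begin{equation}\label{eq:size}
|B_{s'}(\sigma)|=|B_s(\sigma)|\qquad\text{whenever $s'$ is a variant of $s$.}
\end{equation}
Indeed, $\V y$ does not occur in $\Sigma_0$, and a block of a succedent has
size $1$ or $s(u)+1$ with $u$ as above.

\section{Decision Procedure}\label{sec:procedure}

\subsection{Heaps Given by Tables}

Let $m_i$ be the number of atoms of $\Sigma_i$, and put
\[
n\eqDef 2^{m_0}+2^{m_1}+\cdots+2^{m_k}.
\]
Take fresh variables $\V z=p_1,\ldots,p_n,v_0,v_1,\ldots,v_n$. We regard them
as a table with $n$ entries $(p_j,v_j)$ and a default value $v_0$.

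Each store $s$ then determines a heap $h_s$. Its domain consists of the
nonzero elements of $\bigcup_{\sigma\in\Sigma_0}B_s(\sigma)$. Its value at $a$
is $s(v_j)$ for the largest $j$ with $s(p_j)=a$, and is $s(v_0)$ if there is no
such $j$. Note that $h_{s'}=h_s$ for every variant $s'$ of $s$.

\subsection{Translation $Q$}

The translation states the conditions (a), (b), and (c) for the heap $h_s$.
Let $T$ consist of the term $1$ and the terms $\ell_\sigma$ and $r_\sigma+1$
for all atoms $\sigma$ in $E$. For $1\le j\le n$ and $0\le i\le k$ we define
\begin{align*}
\Cell_0(t,u)&\eqDef u=v_0,\\
\Cell_j(t,u)&\eqDef (t=p_j\land u=v_j)\lor(t\ne p_j\land\Cell_{j-1}(t,u)),\\
\In(t,\Sigma)&\eqDef \bigvee_{\sigma\in\Sigma}\ell_\sigma\le t\le r_\sigma,\\
\Tile(\Sigma)&\eqDef \bigwedge_{\sigma\in\Sigma}\ell_\sigma\le r_\sigma
 \ \land\bigwedge_{\sigma,\tau\in\Sigma,\ \sigma\ne\tau}
 (r_\sigma<\ell_\tau\lor r_\tau<\ell_\sigma)\\
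 &\qquad\quad\land\ \bigwedge_{t\in T}
 \bigl(\In(t,\Sigma)\leftrightarrow(0<t\land\In(t,\Sigma_0))\bigr),\\
F_i&\eqDef \Pi_i\land\Tile(\Sigma_i)\land
 \bigwedge_{(t\mapsto u)\in\Sigma_i}\Cell_n(t,u),\\
Q&\eqDef F_0\to(F_1\lor\cdots\lor F_k).
\end{align*}
So $Q$ is a Boolean combination of the given pure parts and comparisons of
terms.

\subsection{Decidability}

\begin{theorem}[Correctness of Translation $Q$]\label{thm:main}
If $E$ satisfies the size condition, then
\[
E\text{ is valid}\quad\text{iff}\quad\models\forall\V z\exists\V y\,Q.
\]
\end{theorem}

We prove it in Section~\ref{sec:correct}. Since $Q$ is computable from $E$ and
Presburger arithmetic is decidable, we obtain the result of Kimura and Tatsuta.

\begin{corollary}[Decidability under Size Condition]\label{cor:main}
Validity is decidable for entailments that satisfy the size condition.
\end{corollary}

\noindent{\bf Example.}\quad
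For $\Arr(x,x)\vdash x\mapsto0,\ \exists y(y>0\land x\mapsto y)$, each
$\Tile(\Sigma_i)$ is equivalent to $0<x$. Hence $Q$ is equivalent to
\[
0<x\to\Cell_n(x,0)\lor(y>0\land\Cell_n(x,y)).
\]
For any values of $x$ and $\V z$, exactly one $y$ satisfies $\Cell_n(x,y)$, and
this $y$ makes $Q$ true. So the entailment is valid.

\begin{remark}
Corollary~\ref{cor:main} is exactly Corollary~1 of \cite{KT17}, which is
Theorem~3.4 of \cite{KT21}. Theorem~\ref{thm:main} is Theorem~1 of \cite{KT17}
with $Q$ in place of $P$. It has the same condition and the same form of
quantifier prefix, and it covers sorted and unsorted entailments alike, since
sortedness is just a conjunct of the pure parts. We do not reprove anything
about the particular formula $P$. In fact $P$ as printed in the arXiv version
of \cite{KT17} needs a repair: its clause (ArrArr) does not compare start
addresses, so it accepts $\Arr(1,1)\vdash\Arr(2,2+0)$. The missing equations
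are present in \cite{KT21}.
\end{remark}

\section{Correctness of Decision Procedure}\label{sec:correct}

This section proves Theorem~\ref{thm:main}. The first lemma is the counting
argument. It is the only place where the size condition is used.

\begin{lemma}\label{lem:count}
Let $E$ satisfy the size condition, let $(s,h)$ be a counter-model of $E$, and
let $D=\Dom(h)$. There is $R\subseteq D$ with $|R|\le n$ such that $(s,h')$ is
a counter-model for every heap $h'$ with domain $D$ that agrees with $h$ on $R$.
\end{lemma}

\begin{proof}
For $0\le i\le k$, let $R_i$ be the set of all addresses $s'(t)$ such that
$t\mapsto u$ is an atom of $\Sigma_i$ and $s'$ is a variant of $s$ under which
$\Sigma_i$ tiles $D$.

Consider such an address $a=s'(t)$. One block of the tiling is $\{a\}$. The
others are intervals that avoid $a$, so each lies entirely below or entirely
above $a$. Let $X$ be the set of atoms of $\Sigma_i$ whose blocks lie below
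$a$. By (\ref{eq:size}),
\[
|\{b\in D\mid b<a\}|=\sum_{\sigma\in X}|B_{s'}(\sigma)|
=\sum_{\sigma\in X}|B_s(\sigma)|.
\]
The left-hand side determines the element $a$ of $D$, and the right-hand side
depends only on $X$. Hence $|R_i|\le2^{m_i}$, and $R=R_0\cup\cdots\cup R_k$ has
at most $n$ elements.

Let $h'$ be as in the statement, let $s'$ be a variant of $s$, and let
$0\le i\le k$. The conditions (a) and (b) for $\varphi_i$ are the same at
$(s',h)$ and at $(s',h')$. When (b) holds, (c) involves only addresses in $R$.
So $s',h\models\varphi_i$ iff $s',h'\models\varphi_i$, and therefore $(s,h')$
is a counter-model.
\qed
\end{proof}

The second lemma checks that the formulas have their intended meaning.

\begin{lemma}\label{lem:encode}
For every store $s$ and $0\le i\le k$, we have $s\models F_i$ iff
$s,h_s\models\varphi_i$.
\end{lemma}

\begin{proof}
The conjunct $\Pi_i$ is (a). Let $U$ be the union of the blocks of $\Sigma_i$.
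The formula $\Tile(\Sigma_i)$ says that these blocks are nonempty and disjoint,
and that $U$ and $\Dom(h_s)$ contain the same elements of $s(T)$. For either
set, membership can change from $a-1$ to $a$ only if $a\in s(T)$, and neither
set contains $-1$. So if the two sets differed, the least number on which they
differ would be in $s(T)$. Thus $\Tile(\Sigma_i)$ expresses (b). Finally, for
$s(t)\in\Dom(h_s)$, the formula $\Cell_n(t,u)$ says $h_s(s(t))=s(u)$ by the
definition of $h_s$. So, given (b), the remaining conjuncts express (c).
\qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}\quad
Passing from $s$ to a variant changes neither $h_s$ nor the truth of
$\varphi_0$. Hence, by Lemma~\ref{lem:encode},
\begin{equation}\label{eq:counter}
s\not\models\exists\V y\,Q\quad\text{iff}\quad
(s,h_s)\text{ is a counter-model of $E$.}
\end{equation}
In particular, if $E$ is valid then $\models\forall\V z\exists\V y\,Q$.

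Conversely, let $(s,h)$ be a counter-model, and take $R=\{a_1,\ldots,a_d\}$
with $d\le n$ from Lemma~\ref{lem:count}. Obtain $\hat s$ from $s$ by setting
$p_j:=a_j$ and $v_j:=h(a_j)$ for $1\le j\le d$, and $p_j:=0$ for $j>d$.
Since $s,h\models\varphi_0$, the heap $h_{\hat s}$ has the same domain as $h$,
and it agrees with $h$ on $R$. So $(s,h_{\hat s})$ is a counter-model. As
$\V z$ does not occur in $E$, so is $(\hat s,h_{\hat s})$. By
(\ref{eq:counter}), $\hat s\not\models\exists\V y\,Q$.
\qed

\section{Beyond the Size Condition}\label{sec:beyond}

This section gives two supplements to the main theorem.

\subsection{Combining the Two Conditions}

We say that the $i$-th succedent satisfies the {\em value condition} if, in
each of its atoms $t\mapsto u$, the term $u$ has no variable of $\V{y_i}$. This
is the restriction of \cite{BGK17}, and it is incomparable with the size
condition~\cite{KT17}. The formula $Q$ handles both at once. We borrow from
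\cite{BGK17} the idea of filling arrays with contents that the succedent does
not mention.

\begin{proposition}\label{prop:mixed}
If each succedent of $E$ satisfies the size condition or the value condition,
then $E$ is valid iff $\models\forall\V z\exists\V y\,Q$. Hence validity of such
entailments is decidable.
\end{proposition}

\begin{proof}
The equivalence (\ref{eq:counter}) needs no condition. So it suffices to turn a
counter-model $(s,h)$ into one of the form $(\hat s,h_{\hat s})$. Let $J$ index
the succedents that violate the size condition, and let $E'$ be $E$ without
them. Lemma~\ref{lem:count} for $E'$ gives a set $R$ with $|R|\le n$. Choose a
number $c$ different from $s(u)$ for all atoms $t\mapsto u$ in $E$. Define
$\hat s$ as in the proof of Theorem~\ref{thm:main}, and also set $v_0:=c$. Then
$h_{\hat s}$ equals $h$ on $R$ and $c$ on the rest of $\Dom(h)$, and
$(s,h_{\hat s})$ is a counter-model of $E'$.

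Suppose $s',h_{\hat s}\models\varphi_i$ for some $i\in J$ and some variant $s'$
of $s$. For each atom $t\mapsto u$ of $\Sigma_i$, the value condition gives
$h_{\hat s}(s'(t))=s'(u)=s(u)\ne c$, so $s'(t)\in R$. Then
$s',h\models\varphi_i$, a contradiction. Thus $(s,h_{\hat s})$, and with it
$(\hat s,h_{\hat s})$, is a counter-model of $E$.
\qed
\end{proof}

\subsection{Undecidability without a Condition}

The conclusion of \cite{KT17} conjectures that the procedure given there stays
correct without the size condition. The next proposition shows that no
procedure can be correct in that generality. When sizes vary, a succedent can
inspect every position of an array, and so it can check a computation. This
way of proving undecidability is familiar from
arithmetic with a unary predicate and related
logics~\cite{Halpern91,BMS06,RIS17}.

\begin{proposition}\label{prop:undec}
Validity of unrestricted entailments is undecidable, already for entailments
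with three succedents.
\end{proposition}

\begin{proof}
It is undecidable whether a given two-counter machine halts when started with
both counters zero~\cite{Minsky67}. A configuration is a triple of numbers,
namely an instruction number and the two counters. From the machine we can
write Presburger formulas $\Init(\V w)$, $\Halt(\V w)$, and
$\Step(\V w,\V{w'})$ on triples that define the initial configuration, the
halting configurations, and one step. For $d\in\{3,6\}$, let
$W(w_1,\ldots,w_d)$ be
\[
\Arr(1,3y{+}1)*(3y{+}2)\mapsto w_1*\cdots*(3y{+}d{+}1)\mapsto w_d
*\Arr(3y{+}d{+}2,3x{+}5),
\]
and consider the entailment
\begin{align*}
\Arr(1,3x+5)\ \vdash\ &\exists y\V w\,(y=0\land\neg\Init(\V w)\land W(\V w)),\\
&\exists y\V w\,(y=x\land\neg\Halt(\V w)\land W(\V w)),\\
&\exists y\V w\V{w'}\,(\neg\Step(\V w,\V{w'})\land W(\V w,\V{w'})).
\end{align*}
A model of the antecedent stores the triples $c_j=(h(3j+2),h(3j+3),h(3j+4))$
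for $0\le j\le x$, and every nonempty finite sequence of triples arises in this
way. In such a model, $W(\V w)$ holds iff $y\le x$ and $\V w=c_y$. Likewise
$W(\V w,\V{w'})$ holds iff $y<x$, $\V w=c_y$, and $\V{w'}=c_{y+1}$. So the model
is a counter-model iff $c_0,\ldots,c_x$ is a halting run. Hence the entailment
is valid iff the machine does not halt.
\qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We derived the decidability theorem of Kimura and Tatsuta from a bound on the
number of cells that a symbolic heap can inspect under the size condition. The
same formula also decides entailments whose succedents each satisfy the size
condition or the value condition, while the unrestricted problem with several
succedents is undecidable.

Our procedure produces one formula with a table of $\sum_{i\ge0}2^{m_i}$
entries, whereas the decomposition in \cite{KT17} produces $m_0!$ entailments
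with $\sum_{i\ge1}m_i!$ succedents each before optimization. We have not
implemented it, and an experimental comparison remains to be done.

\end{document}
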